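# Unique solvability of the nodal discretization of control-constrained, linear-quadratic optimal control problems

Claude

*Autonomous unpublished manuscript*

Control constraints are often discretized by imposing the projection formula only at the Lagrange nodes. We ask whether the resulting system has a unique solution. We treat distributed control of $-\Delta+1$ with Neumann conditions on a convex polygon, with distributed or boundary observation. The solution is unique for all desired states and all continuous bounds if and only if the regularization parameter exceeds a mesh-dependent threshold. On shape-regular meshes of size $h$, this threshold is $O(h^3)$ for elements of degree $1$, $3$ or $5$, and $O(h)$ for degree $2$. Both orders are attained by a quasi-uniform family of meshes of the unit square. For every other degree, the threshold converges to an explicit positive limit. For fixed data, uniqueness holds on fine meshes if strict complementarity holds almost everywhere, and this condition cannot be dropped in general.

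## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon. We study the problem

$$\begin{aligned}\text{Minimize}\quad&\tfrac12\|Cy-y_d\|_Z^2+\tfrac\alpha2\|u\|^2_{L^2(\Omega)}\\ \text{such that}\quad&-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega,\\ \text{and}\quad&u_a\le u\le u_b.\end{aligned}\tag{1.1}$$

Either $Z=L^2(\Omega)$ and $C$ is the embedding (*distributed observation*), or $Z=L^2(\partial\Omega)$ and $C$ is the trace (*boundary observation*). The data are $\alpha>0$, $y_d\in Z$ and continuous functions $u_a\le u_b$ on $\bar\Omega$.

Schneider and Wachsmuth [2015] derive a-posteriori error estimates for both versions of (1.1). Their approximations $y_h,u_h,p_h$ lie in the Lagrange finite element space $\mathcal P^k$ and solve

$$\begin{aligned}\langle Ay_h,v_h\rangle&=(u_h,v_h)_{L^2(\Omega)}&&\forall v_h\in\mathcal P^k,\\ \langle Ap_h,v_h\rangle&=(y_d-Cy_h,Cv_h)_Z&&\forall v_h\in\mathcal P^k,\\ u_h(z)&=\operatorname{Proj}_{[u_a(z),u_b(z)]}\big(p_h(z)/\alpha\big)&&\text{at all Lagrange nodes }z,\end{aligned}\tag{1.2}$$

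where $\langle Ay,v\rangle=\int_\Omega\nabla y\cdot\nabla v+yv\,\mathrm dx$.

Does (1.2) determine $u_h$? Problem (1.1) is strictly convex. However, clipping nodal values is not an orthogonal projection in $L^2(\Omega)$, so the usual monotonicity argument does not apply to (1.2). A contraction argument gives uniqueness only for $\alpha$ above a fixed positive constant.

We show that (1.2) is uniquely solvable for all $y_d,u_a,u_b$ exactly when $\alpha>\alpha_*$, for a number $\alpha_*$ depending on the mesh. Its size is governed by the integrals of the nodal basis functions, that is, by the Newton–Cotes weights of a triangle. For both observations, on shape-regular meshes with largest cell diameter $h$, we obtain the following.

| degree $k$ | weights | threshold |
|---|---|---|
| $1,3,5$ | all positive | $\alpha_*\le c\,h^3$ |
| $2$ | nonnegative, some zero | $\alpha_*\le c\,h$ |
| $4$ and all $k\ge6$ | some negative | $\alpha_*=\nu_k\Vert\mathcal S\Vert^2+O(h)$ |

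Here, $\mathcal S$ is the control-to-observation operator, and $-\nu_k$ is the sum of the negative weights of a triangle of unit area. The last row holds on every such mesh. The first two rows are attained on one quasi-uniform family of meshes of the unit square. In particular, the coupling $\alpha=h^4$, which Langer et al. [2022] propose for unconstrained problems, does not guarantee uniqueness in (1.2), even for linear elements.

The closest earlier work is Wachsmuth and Wachsmuth [2016]. They impose nodal bounds in a discrete *minimization problem* and show that negative weights can produce infeasible limits. They also list the signs of the weights on triangles for $k\le8$. Their discrete example is uniquely solvable, so the failure found here is of a different kind. It also occurs when all weights are positive. We borrow from them the sum of the basis functions with negative integral as a test function.

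Other discretizations keep the convex structure, for example the variational discretization of Hinze [2005] and the mass lumping of Rösch and Wachsmuth [2017]. We know of no earlier study of uniqueness for (1.2). Our algebraic starting point is the classical sign-reversal characterization of P-matrices, see Fiedler and Pták [1962] and [Cottle et al., 1992, Section 3.3]. The main work lies in determining the size of the threshold.

Section 2 contains the arguments common to both observations, including the last row of the table (Theorem 2.5) and uniqueness for fixed data (Theorem 2.7). Sections 3 and 4 treat distributed and boundary observation, see Theorems 3.4 and 4.3. Section 5 collects consequences and open questions.

## 2 The threshold for unique solvability

We first fix the notation and determine the signs of the weights. Then we characterize $\alpha_*$ and estimate it.

### 2.1 Preliminaries: discretization and weights

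Let $\mathcal T$ be a conforming triangulation of $\Omega$ and $h=\max_{K\in\mathcal T}\operatorname{diam}K$. We assume that the ratio of diameter to inradius is at most $\gamma$ for all cells. Quasi-uniformity is assumed only where stated. Unless noted otherwise, constants $c>0$ depend only on $\Omega$, $k$ and $\gamma$. We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$, $I_h$ for nodal interpolation, and $t_\pm=\max\{\pm t,0\}$.

We set $\mathcal S=CA^{-1}:L^2(\Omega)\to Z$. Thus $w=\mathcal S^\star g$ solves $\langle Aw,v\rangle=(g,Cv)_Z$ for all $v\in H^1(\Omega)$. Let $\mathcal S_h^\star g\in\mathcal P^k$ be its Galerkin approximation, and let $\mathcal S_h$ be the adjoint of $\mathcal S_h^\star$. The first two equations of (1.2) then give

$$p_h=\mathcal S_h^\star y_d-Hu_h,\qquad H:=\mathcal S_h^\star\mathcal S_h.$$

Put $s=1$ for distributed and $s=1/2$ for boundary observation. Then $\|\mathcal S^\star g\|_{H^{1+s}(\Omega)}\le c\|g\|_Z$, see Grisvard [1985] and Jerison and Kenig [1981]. Céa's lemma and duality yield

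$$\|(\mathcal S^\star-\mathcal S_h^\star)g\|_\Omega+h\|\nabla(\mathcal S^\star-\mathcal S_h^\star)g\|_\Omega\le c\,h^{1+s}\|g\|_Z.\tag{2.1}$$

On a quasi-uniform family, an inverse estimate adds

$$\|(\mathcal S^\star-\mathcal S_h^\star)g\|_{L^\infty(\Omega)}\le c\,h^{1/2}\|g\|_Z,\tag{2.2}$$

where $c$ also depends on the quasi-uniformity.

For a node $z$, let $\phi_z$ be its basis function and $\omega_z$ the union of the cells containing $z$. The *weight* $\mu_z=|K|^{-1}\int_K\phi_z\,\mathrm dx$ is the same for all these cells. The weights of a cell sum to one. We define $\nu_k=\sum_{z\in K}(\mu_z)_-$, which depends only on $k$.

**Lemma 2.1.** All weights are positive for $k\in\{1,3,5\}$. For $k=2$, they are $0$ at vertices and $1/3$ at midpoints. For every other $k$ we have $\nu_k>0$. Moreover, $\nu_4=1/15$.

*Proof.* In barycentric coordinates, the node $(j_1,j_2,j_3)/k$ has the basis function $\prod_r\binom{k\lambda_r}{j_r}$. The mean of $\lambda_1^{a_1}\lambda_2^{a_2}\lambda_3^{a_3}$ is $2\,a_1!a_2!a_3!/(a_1+a_2+a_3+2)!$. This gives the following classical values, cf. Silvester [1970].

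- For $k=1$ the weight is $1/3$, and for $k=2$ the weights are as claimed.
- For $k=3$ they are $1/30$, $3/40$, $9/20$.
- For $k=5$ they are $11/1008$, $25/1008$, $25/126$.
- For $k=4$ they are $0$, $4/45$, $8/45$ and, at the three edge midpoints, $-1/45$.
- For $k=6$ the node $(2,2,2)/6$ has weight $-9/140$.
- For $k=7$ the node $(4,2,1)/7$ has weight $-343/12960$.

For $k\ge8$ we compare the nodes with Gauss nodes, an idea going back to Bernstein for the interval. Write $k=2m+a-1$ with $a\in\{1,2\}$. The Jacobi polynomial $P(t)={}_2F_1(-m,m+a+2;2;t)$ is orthogonal to all lower degrees for the weight $t(1-t)^a$ on $(0,1)$. Let $t_1<\dots<t_m$ be its zeros and $r=P/(t-t_1)$. The polynomial

$$q(t)=t\,(t-1/k)\,(1-t)^{a-1}r(t)^2$$

has degree $k$, and $q(\lambda_1)\ge0$ at all nodes. By orthogonality, the mean of $q(\lambda_1)$ over a cell is

$$2\int_0^1q(t)(1-t)\,\mathrm dt=2\,(t_1-1/k)\int_0^1r^2\,t(1-t)^a\,\mathrm dt.$$

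Hence some weight is negative if $t_1<1/k$.

For $k=8$ and $k=9$, this follows from $P(0)=1$ and $P(1/k)=-59/2048$ and $-95/2187$, respectively. For $k\ge10$, put $N=m(m+a+2)$, so that

$$P(t)=1-\tfrac N2t+\tfrac{N(N-a-3)}{12}t^2-\tfrac{N(N-a-3)(N-2a-8)}{144}t^3+\dots$$

Newton's identities and $m\ge5$ give

$$\frac1{t_1}\ge\frac{\sum_it_i^{-3}}{\sum_it_i^{-2}}=\frac{N^2+(3a+7)N+2(a+3)(a+4)}{4(N+2a+6)}>\frac{N+a+1}4>k.\qquad\square$$

**Lemma 2.2.** For all $v,v'\in\mathcal P^k$ and all nodes $z$,

$$\Big|v(z)\int_\Omega\phi_zv'\,\mathrm dx-\mu_z\int_{\omega_z}vv'\,\mathrm dx\Big|\le c\,h\big(\|v\|_{\omega_z}\|\nabla v'\|_{\omega_z}+\|\nabla v\|_{\omega_z}\|v'\|_{\omega_z}\big).$$

*Proof.* On a cell $K\ni z$, compare both terms with $\mu_z|K|v(z)v'(z)$. Use $|\phi_z|\le c$ and the scaling estimates $|K|^{1/2}|v(z)|\le c\|v\|_K$ and $\|v-v(z)\|_K\le ch\|\nabla v\|_K$, and likewise for $v'$. $\square$

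### 2.2 Characterization of the threshold

We call $u\in\mathcal P^k\setminus\{0\}$ *$\alpha$-reversing* if

$$-\frac{(Hu)(z)}{u(z)}\ge\alpha\qquad\text{at all nodes with }u(z)\ne0.$$

Equivalently, $u(z)(\alpha u+Hu)(z)\le0$ at all nodes. Let $\alpha_*=\alpha_*(\mathcal T)$ be the largest $\alpha>0$ for which such a function exists, and let $\alpha_*=0$ if there is none. The largest value exists by compactness of the unit sphere of $\mathcal P^k$.

**Theorem 2.3.** System (1.2) always has a solution. It is unique for all $y_d,u_a,u_b$ if and only if $\alpha>\alpha_*$.

Suppose the observation is distributed and $\alpha\le\alpha_*$. Then, for any constants $u_a<u_b$, there is $y_d\in\mathcal P^k$ for which two solutions differ by $u_b-u_a$ at some node.

*Proof.* Existence follows from Brouwer's theorem on the box of admissible nodal values.

Let $u$ and $p$ be the differences of the controls and adjoint states of two solutions. The scalar projection is nondecreasing and $1$-Lipschitz. Therefore

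$$\alpha\,u(z)=\theta_z\,p(z)\qquad\text{with }\theta_z\in[0,1].\tag{2.3}$$

Since $p=-Hu$, either $u=0$ or $u$ is $\alpha$-reversing.

Conversely, let $0<\alpha\le\alpha_*$, let $u$ be $\alpha$-reversing, and put $p=-Hu$. Choose $y_d=0$ and continuous bounds $u_a\le u_b$ with nodal values $\min\{u(z),0\}$ and $\max\{u(z),0\}$. Then both $0$ and $u$ solve (1.2).

For the last claim, scale $u$ so that $\max_z|u(z)|=u_b-u_a$. Define $u^1,p^1\in\mathcal P^k$ by

$$\big(u^1(z),p^1(z)\big)=\begin{cases}\big(u_b-u(z),\ \alpha(u_b-u(z))\big)&\text{if }u(z)>0,\\ \big(u_a-u(z),\ \alpha(u_a-u(z))\big)&\text{if }u(z)<0,\\ \big(u_b,\ \alpha u_b+|p(z)|\big)&\text{if }u(z)=0.\end{cases}$$

Both $(u^1,p^1)$ and $(u^1+u,p^1+p)$ satisfy the nodal projection formula. For distributed observation, $\mathcal S_h^\star$ maps $\mathcal P^k$ onto itself. Hence we can choose $y_d\in\mathcal P^k$ with $p^1=\mathcal S_h^\star y_d-Hu^1$. $\square$

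### 2.3 Estimates in terms of the weights

We measure the lack of monotonicity by

$$D(v):=\sum_z\Big(v(z)\int_\Omega\phi_zv\,\mathrm dx\Big)_-,\qquad\beta:=\sup_{\|g\|_Z=1}D(\mathcal S_h^\star g).$$

**Lemma 2.4.** We have $\alpha_*\le\beta$. If $\alpha>\beta$, then solutions with the same bounds and desired states $y_d^1,y_d^2$ satisfy

$$\|(y_d^1-Cy_h^1)-(y_d^2-Cy_h^2)\|_Z\le\frac\alpha{\alpha-\beta}\,\|y_d^1-y_d^2\|_Z.$$

*Proof.* Let $u$ be the difference of the controls, $e=y_d^1-y_d^2$ and $g=e-\mathcal S_hu$. The difference of the adjoint states is $p=\mathcal S_h^\star g$, and (2.3) still holds. Thus

$$(e-g,g)_Z=\int_\Omega up\,\mathrm dx=\frac1\alpha\sum_z\theta_z\,p(z)\int_\Omega\phi_zp\,\mathrm dx\ge-\frac\beta\alpha\|g\|_Z^2.$$

This proves the estimate. If $e=0$, we get $g=0$, $p=0$ and $u=0$. Theorem 2.3 now gives $\alpha_*\le\beta$. $\square$

**Theorem 2.5.** For every $k\ge1$ and both observations,

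$$\big|\alpha_*-\nu_k\|\mathcal S\|^2\big|\le c\,h.$$

*Proof.* Summing Lemma 2.2 over the nodes gives $D(v)\le\nu_k\|v\|_\Omega^2+ch\|v\|_{H^1(\Omega)}^2$. With (2.1), we obtain $\alpha_*\le\beta\le\nu_k\|\mathcal S\|^2+ch$. For the lower bound, we may assume that $\nu_k>0$ and that $h$ is small.

The largest eigenvalue $\|\mathcal S\|^2$ of the compact operator $\mathcal S\mathcal S^\star$ is simple. Indeed, if $g$ changes sign, then $\mathcal S^\star g_\pm>0$ in $\Omega$ by the strong maximum principle. Consequently $\|\mathcal S^\star|g|\|_\Omega>\|\mathcal S^\star g\|_\Omega$. So the eigenspace contains no nonzero function with mean zero, and it is one-dimensional.

Put $\Theta v=\sum_{\mu_z<0}v(z)\phi_z$ and $T_h=\mathcal S_h\Theta\mathcal S_h^\star$. Lemma 2.2 and (2.1) show that

$$\|T_h+\nu_k\mathcal S\mathcal S^\star\|\le c_1h.$$

Consider the circle of radius $2c_1h$ around $-\nu_k\|\mathcal S\|^2$. For small $h$, the resolvent of the self-adjoint operator $-\nu_k\mathcal S\mathcal S^\star$ has norm $1/(2c_1h)$ on it. Hence the Riesz projection of $T_h$ for this circle has rank one. The enclosed eigenvalue $-\lambda$ is real because $T_h$ is real, and $\lambda\ge\nu_k\|\mathcal S\|^2-2c_1h>0$.

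Let $g$ be a real eigenfunction and $u=\Theta\mathcal S_h^\star g$. Then $\mathcal S_hu=-\lambda g\ne0$ and $-Hu=\lambda\mathcal S_h^\star g$. Thus $u$ is $\lambda$-reversing. $\square$

If all weights are positive, only nodes near the zero set of $v$ contribute to $D(v)$. To use this, we introduce

$$E_\tau(w):=\int_\Omega\big(\tau^2|\nabla w|^2-w^2\big)_+\,\mathrm dx.$$

**Lemma 2.6.** Let $k\in\{1,3,5\}$, and suppose that

$$E_\tau(\mathcal S^\star g)\le c\,\tau^3\|g\|_Z^2\qquad\text{for all }\tau>0,\ g\in Z.\tag{2.4}$$

Then $\alpha_*\le\beta\le c\,h^3$.

*Proof.* By Lemma 2.2 and Young's inequality, with $\tau=ch/\min_z\mu_z$,

$$-v(z)\int_\Omega\phi_zv\,\mathrm dx\le\frac{\mu_z}2\int_{\omega_z}\tau^2|\nabla v|^2-v^2\,\mathrm dx.$$

The weights of each cell sum to one, so $D(v)\le\frac12E_\tau(v)$. Now let $v=\mathcal S_h^\star g$ and $w=\mathcal S^\star g$. From $v^2\ge\frac12w^2-(v-w)^2$ we get

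$$E_\tau(v)\le\tfrac12E_{2\tau}(w)+2\tau^2\|\nabla(v-w)\|_\Omega^2+\|v-w\|_\Omega^2.$$

By (2.4) and (2.1), each term is at most $ch^3\|g\|_Z^2$. $\square$

We verify (2.4) in Sections 3.1 and 4.1.

### 2.4 Uniqueness for fixed data

The threshold concerns all data at once. For one nondegenerate problem, the situation is better. Let $\bar p\in C(\bar\Omega)$ be the optimal adjoint state of (1.1).

**Theorem 2.7.** Fix $k$, $\gamma$ and the data. Suppose that $\{\bar p=\alpha u_a\}\cup\{\bar p=\alpha u_b\}$ has measure zero. Then (1.2) has exactly one solution whenever $h$ is sufficiently small.

*Proof.* Take any sequence of discrete solutions with $h\to0$. The controls are bounded in $L^\infty(\Omega)$. By compactness of $\mathcal S$ and (2.1), along a subsequence $\mathcal S_hu_h\to\zeta$ in $Z$ and $p_h\to\hat p:=\mathcal S^\star(y_d-\zeta)$ in $L^2(\Omega)$. Since $\hat p$ is continuous,

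$$\sum_K|K|\max_{z\in K}|p_h(z)-\hat p(z)|^2\le c\|p_h-I_h\hat p\|_\Omega^2\to0.\tag{2.5}$$

Hence $u_h\to\operatorname{Proj}_{[u_a,u_b]}(\hat p/\alpha)$ in $L^2(\Omega)$. The limit solves the optimality system of (1.1), so $\hat p=\bar p$. Thus (2.5) holds for the whole sequence.

Suppose there are two distinct solutions on each mesh of such a sequence. Denote their differences by $u$ and $p=\mathcal S_h^\star g$, where $g=-\mathcal S_hu$. By (2.3), $g\ne0$. For $\delta>0$, let $F_\delta$ be the closed set on which $|\bar p-\alpha u_a|\le\delta$ or $|\bar p-\alpha u_b|\le\delta$.

Call a cell good if it does not meet $F_\delta$ and both discrete adjoint states are within $\delta$ of $\bar p$ at its nodes. On a good cell, either $u=0$ or $\alpha u=p$. By (2.5), the union $F$ of the other cells satisfies $\limsup_{h\to0}|F|\le|F_\delta|$. Using (2.3) on $F$, we find

$$\alpha\|g\|_Z^2=-\alpha\int_\Omega up\,\mathrm dx\le c\|p\|_F^2\le c|F|^{1/2}\|p\|_{L^4(\Omega)}^2\le c|F|^{1/2}\|g\|_Z^2.$$

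Since $|F_\delta|\to0$ as $\delta\to0$, this is a contradiction. $\square$

## 3 Distributed observation

In this section $Z=L^2(\Omega)$. Then $\mathcal S$ and $\mathcal S_h$ are self-adjoint and $\|\mathcal S\|=1$. The meshes of Section 3.2 and Lemma 3.2 will also be used for boundary observation.

### 3.1 An estimate near the zero set

The following lemma implies (2.4).

**Lemma 3.1.** For all $w\in H^2(\Omega)$ and $\tau>0$, we have $E_\tau(w)\le c\,\tau^3\|w\|^2_{H^2(\Omega)}$.

*Proof.* Let $f\in C_c^\infty(\mathbb R)$ and $M=\{|f|<\tau|f'|\}$. The function

$$F=f'\cdot\operatorname{Proj}_{[-\tau|f'|,\tau|f'|]}f$$

is Lipschitz with compact support. On $M$ we have $F'=f'^2+ff''$. Outside $M$ we have $F=\pm\tau f'^2$, so $|F'|=2\tau|f'f''|$ almost everywhere there. From $\int F'=0$ we obtain $\int_Mf'^2\le2\tau\int|f'f''|$. Therefore

$$\int_{\mathbb R}(\tau^2f'^2-f^2)_+\le2\tau^3\int_{\mathbb R}|f'f''|.$$

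By extension and density, it suffices to consider $w\in C_c^\infty(\mathbb R^2)$. Apply the last inequality on lines parallel to the axes, using

$$(\tau^2|\nabla w|^2-w^2)_+\le\tfrac12\sum_{i=1}^2\big(2\tau^2(\partial_iw)^2-w^2\big)_+.\qquad\square$$

### 3.2 A family of meshes

Let $\Omega=(0,1)^2$, let $n$ be even, and put $\ell=1/n$ and $\ell'=1/(n+1)$. For $0\le j\le n+1$ we define the vertices

$$z_{0j}=(0,j\ell'),\qquad z_{nj}=(1,j\ell'),\qquad z_{ij}=\big((i-\tfrac18(-1)^j)\,\ell,\ j\ell'\big)\quad(0<i<n).$$

Each quadrilateral between the columns $i$, $i+1$ and two consecutive rows is cut by one diagonal. This diagonal joins the vertex of column $i$ in the even row to the vertex of column $i+1$ in the odd row.

The resulting meshes $\mathcal T_n$ are slightly sheared chevron meshes. They are quasi-uniform, with $h$ comparable to $\ell$. Adjacent horizontal strips are mirror images of each other. Each strip, and also the whole mesh, is invariant under the point reflection at its centre.

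We need the first moments of the vertex basis functions. Let $K$ have vertices $z,z',z''$, and let $\lambda$ be the barycentric coordinate of $z$. Then $\phi_z=\binom{k\lambda}k$ on $K$, and by symmetry

$$\int_K\phi_z\,(x-z)\,\mathrm dx=\tfrac12(z'+z''-2z)\int_K\phi_z\,(1-\lambda)\,\mathrm dx.$$

For $k=2$, the last integral equals $-|K|/30$. For odd $k$ it equals $\mu|K|/2$, where $\mu$ is the vertex weight. This holds because $\int_Kf(\lambda)\,\mathrm dx=2|K|\int_0^1f(t)(1-t)\,\mathrm dt$ and $(1-t)\binom{kt}k$ is symmetric about $t=1/2$.

Now let $z=z_{ij}$ with $2\le i\le n-2$, and let $Q$ be a strip adjacent to $z$. Three cells of $Q$ contain $z$, each of area $\ell\ell'/2$. The first components of $z'+z''-2z$ for these cells sum to

$$(-1)^j\big(-\tfrac34+\tfrac32+\tfrac94\big)\ell=3(-1)^j\ell.$$

Consequently,

$$\int_Q\phi_z=0,\qquad\int_Q\phi_z\,(x-z)_1=(-1)^{j+1}\frac{\ell^2\ell'}{40}\qquad(k=2),\tag{3.1}$$

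$$\int_Q\phi_z=\tfrac32\mu\ell\ell',\qquad\int_Q\phi_z\,(x-z)_1=(-1)^j\frac\ell4\int_Q\phi_z\qquad(k\text{ odd}).\tag{3.2}$$

For interior rows, the second component of the moment over $\Omega$ vanishes by mirror symmetry.

We write $z_j=z_{n/2,j}$ for the middle column. For $k\in\{1,3,5\}$, the node $z_j$ lies at $x_1=\frac12-(-1)^j\frac\ell8$. By (3.2), the centre of mass of $\phi_{z_j}$ lies at $x_1=\frac12+(-1)^j\frac\ell8$. Thus the adjoint state is sampled on one side of the midline, while the control acts on the other side. This is the source of non-uniqueness for positive weights.

### 3.3 Lower bounds

For either observation, define $\kappa_x\in Z$ by $(\kappa_x,g)_Z=(\mathcal S^\star g)(x)$. We set

$$G(x,x')=(\kappa_x,\kappa_{x'})_Z=(\mathcal S^\star\kappa_x)(x').$$

**Lemma 3.2.** Let $k=2$ and $\Omega=(0,1)^2$, with either observation. Suppose that $G\in C^1(\Omega\times\Omega)$ and that $x\mapsto G(x,x)$ is not constant. Then $\alpha_*(\mathcal T_n)\ge c\,\ell$ for large $n$.

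*Proof.* The function $G(x,x)$ is invariant under exchanging the two coordinates. So its $x_1$-derivative, which equals $2\partial_{x_1'}G(x,x)$, does not vanish identically. Hence there are a square $R\Subset\Omega$ and a sign $\sigma$ with $\sigma\,\partial_{x_1'}G<0$ on $\bar R\times\bar R$.

Let $u$ be the sum of the $\phi_{z_{ij}}$ with $z_{ij}\in R$ and $(-1)^{j+1}=\sigma$. Since $u$ has mean zero on each cell, $u/\ell$ is bounded in $H^1(\Omega)'$. The selected vertices have density $1/(2\ell\ell')$ in $R$. By (3.1) and Taylor expansion of smooth test functions, $u/\ell$ converges weakly in $H^1(\Omega)'$ to the functional

$$f(v)=\frac\sigma{40}\int_R\partial_1v\,\mathrm dx.$$

The corresponding discrete states converge weakly in $H^1(\Omega)$ to $A^{-1}f$. As $C$ is compact, $\mathcal S_hu/\ell\to CA^{-1}f$ in $Z$. By (2.2), uniformly for $x\in\bar R$,

$$\frac{(Hu)(x)}\ell\to(\kappa_x,CA^{-1}f)_Z=\frac\sigma{40}\int_R\partial_{x_1'}G(x,x')\,\mathrm dx'<0.$$

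All nonzero nodal values of $u$ equal one and are taken in $R$. Thus $u$ is $c\ell$-reversing. $\square$

For distributed observation,

$$G(x,x')=\sum_{a,b\ge0}\frac{e_{ab}(x)\,e_{ab}(x')}{(1+\pi^2(a^2+b^2))^2},$$

where $e_{ab}$ is the normalized function $\cos(a\pi x_1)\cos(b\pi x_2)$. The differentiated series converges uniformly. Moreover, $G(x,x)$ is strictly larger at a corner than at the centre. So Lemma 3.2 applies.

**Lemma 3.3.** For $k\in\{1,3,5\}$ and distributed observation, $\alpha_*(\mathcal T_n)\ge c\,\ell^3$ for large $n$.

*Proof.* Let $Q=(0,1)\times(0,\ell')$. Let $X\subset L^2(\Omega)$ consist of the functions obtained from $L^2(Q)$ by repeated even reflection. The reflected solution of the Neumann problem on $Q$ solves the problem on $\Omega$, and the same holds for Galerkin solutions. Hence $\mathcal S$ and $\mathcal S_h$ map $X$ into $X$. Note that $\|f\|_Q^2=\ell'\|f\|_\Omega^2$ for $f\in X$.

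Let $f\in X$ and $w=\mathcal Sf$, and let $\bar w(x_1)$ be the mean of $w$ in the $x_2$-direction. On the horizontal sides of $Q$ we have $\partial_2w=0$. Two applications of Poincaré's inequality, together with (2.1), give

$$\|\mathcal S_hf-\bar w\|_Q\le c\,\ell^{5/2}\|f\|_\Omega.$$

The function $\bar w$ solves the one-dimensional Neumann problem whose right-hand side is the mean of $f$. Therefore $\bar w'(1/2)=(\eta,f)_{L^2(\Omega)}$ for a function $\eta=\eta(x_1)\ne0$ that does not depend on $n$.

For $|x_1-1/2|\le2\ell$, the function $\bar w$ differs from its tangent at $1/2$ by at most $c\ell^{3/2}\|f\|_\Omega$. On the cells of $Q$ that contain $z_0$ or $z_1$, an inverse estimate now yields

$$(\mathcal S_hf)(x)=\bar w(\tfrac12)+(x_1-\tfrac12)\,(\eta,f)_{L^2(\Omega)}+O(\ell^{3/2})\|f\|_\Omega.\tag{3.3}$$

Let $u\in X\cap\mathcal P^k$ equal $\phi_{z_1}-\phi_{z_0}$ on $Q$. Integrating (3.3) against $u$ and using (3.2), we get

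$$(\mathcal S_hu,f)_{L^2(\Omega)}=-\tfrac38\mu\ell^2\big((\eta,f)_{L^2(\Omega)}+O(\ell^{1/2})\|f\|_\Omega\big)\qquad\forall f\in X.$$

Thus $\mathcal S_hu=-\frac38\mu\ell^2(\eta+O(\ell^{1/2}))$ in $L^2(\Omega)$. Inserting $f=\mathcal S_hu$ in (3.3) gives

$$(Hu)(z_1)-(Hu)(z_0)=-\tfrac3{32}\mu\ell^3\big(\|\eta\|_\Omega^2+O(\ell^{1/2})\big).$$

On $Q$, the function $u$ is odd under the point reflection of the strip, and so is $Hu$. Hence $(Hu)(z_0)=-(Hu)(z_1)$. At every node with $u(z)\ne0$, we conclude

$$-\frac{(Hu)(z)}{u(z)}=\tfrac3{64}\mu\ell^3\big(\|\eta\|_\Omega^2+O(\ell^{1/2})\big).\qquad\square$$

### 3.4 The threshold for the control problem

Theorem 2.5 and Lemmas 2.1, 2.6 and 3.1–3.3 give the following result.

**Theorem 3.4.** For distributed observation on a convex polygon, every triangulation with shape constant at most $\gamma$ satisfies

$$\alpha_*\le ch^3\quad(k=1,3,5),\qquad\alpha_*\le ch\quad(k=2),\qquad|\alpha_*-\nu_k|\le ch\quad(\text{all other }k).$$

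In the last case $\nu_k>0$. On the meshes $\mathcal T_n$ of the unit square, for large $n$, the first two inequalities also hold in the opposite direction with a smaller constant.

The data in Theorem 2.3 depend on the mesh. For negative weights, a single smooth problem suffices. In particular, the measure condition in Theorem 2.7 cannot be omitted.

**Theorem 3.5.** Consider distributed observation with $0<\alpha<\nu_k$, and any quasi-uniform sequence of meshes with $h\to0$. There is $u_b\in C^\infty(\bar\Omega)$, $u_b\ge0$, such that (1.2) with $y_d=0$ and $u_a=0$ has at least two solutions on infinitely many of these meshes.

*Proof.* Constants may now depend on $\alpha$ and on the quasi-uniformity. The function $\chi_h=\sum_{\mu_z<0}\phi_z$ has mean $-\nu_k$ on each cell, so it converges weakly to $-\nu_k$. By (2.2), $H\chi_h\to-\nu_k$ uniformly and $\|Hv\|_{L^\infty(\Omega)}\le c\|v\|_\Omega$.

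Fix a small $\delta>0$. We choose a subsequence of meshes and smooth functions $0\le\psi_j\le1$ inductively. The $j$-th mesh is so fine that its cells meeting $\bigcup_{l<j}\operatorname{supp}\psi_l$ have total area at most $2\delta$. The function $\psi_j$ equals one at the nodes of this mesh with negative weight and zero at its other nodes. Its support has area at most $2^{-j}\delta$.

Let $\varepsilon_j>0$ decrease so fast that $u_b=\sum_j\varepsilon_j\psi_j$ is smooth and $\sum_{l>j}\varepsilon_l\le\delta\varepsilon_j$.

On the $j$-th mesh, consider the set $\mathcal B$ of all $p\in\mathcal P^k$ with nodal values in $[(1+\delta)\alpha\varepsilon_j,\,2\nu_k\varepsilon_j]$. For $p\in\mathcal B$ put $u=I_h\min\{u_b,p/\alpha\}$. At nodes outside the earlier supports, $|u-\varepsilon_j\chi_h|\le\delta\varepsilon_j$. At the remaining nodes, $|u-\varepsilon_j\chi_h|\le c\varepsilon_j$. Hence $\|u-\varepsilon_j\chi_h\|_\Omega\le c\delta^{1/2}\varepsilon_j$, and uniformly on $\Omega$

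$$-Hu=\varepsilon_j\big(\nu_k+O(\delta^{1/2})+o(1)\big).$$

For small $\delta$ and large $j$, the map $p\mapsto-Hu$ therefore sends $\mathcal B$ into itself. A Brouwer fixed point gives a solution of (1.2) with $p_h\ne0$. The zero triple is a second solution. $\square$

## 4 Boundary observation

Now $Z=L^2(\partial\Omega)$, and $w=\mathcal S^\star g$ solves $-\Delta w+w=0$ with $\partial_nw=g$. In general, $w$ lies only in $H^{3/2}(\Omega)$, so Lemma 3.1 does not apply. The reduction to a strip fails as well. Nevertheless, the threshold has the same orders.

### 4.1 An estimate near the zero set by a harmonic majorant

We use three classical estimates for harmonic functions $v$ on a bounded Lipschitz domain, see Dahlberg [1979], Jerison and Kenig [1981] and [Kenig, 1994, Chapter 2]. With $v^*$ denoting the nontangential maximal function and all norms taken on the boundary, they read

$$\|v^*\|_{L^2}\le c\|v\|_{L^2},\qquad\|(\nabla v)^*\|_{L^2}\le c\|\partial_nv\|_{L^2},\qquad\|\partial_nv\|_{L^2}\le c\|v\|_{H^1}.\tag{4.1}$$

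We apply them to $H^1$ functions, or to functions continuous up to the boundary, on dilates of $\Omega$ by factors in $[1/2,1]$. The constants are uniform for these domains.

**Lemma 4.1.** Estimate (2.4) holds for boundary observation.

*Proof.* Let $\|g\|_Z=1$ and $w=\mathcal S^\star g$. For $\tau>1/4$, the claim follows from $E_\tau(w)\le\tau^2\|\nabla w\|_\Omega^2$. For $\tau\le1/4$, it suffices to prove

$$\int_M|\nabla w|^2\,\mathrm dx\le c\tau,\qquad M=\{|w|<\tau|\nabla w|\}.$$

*The boundary layer.* Assume $0\in\Omega$ and put $\Omega_t=t\Omega$. Since $\|w\|_{L^\infty(\Omega)}\le c$, the Newton potential of $w$ is bounded in $C^1(\bar\Omega)$. Subtracting it and applying (4.1), we find

$$\|\nabla w\|_{L^2(\partial\Omega_t)}\le c\qquad\text{for }1/2\le t<1.$$

With $\Omega'=\Omega_{1-2\tau}$, integration over $t$ gives $\|\nabla w\|^2_{\Omega\setminus\Omega'}\le c\tau$.

*The majorant.* Let $\varphi$ be harmonic in $\Omega_{1-\tau}$ with boundary values $|\nabla w|$. For every unit vector $e$, we have $(-\Delta+1)(\partial_ew-\varphi)=-\varphi\le0$. The maximum principle gives $|\nabla w|\le\varphi$. If $\varphi\equiv0$ we are done, so let $\varphi>0$.

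The gradient estimate for positive harmonic functions and (4.1) yield

$$\tau|\nabla\varphi|\le c\varphi\ \text{ on }\bar\Omega',\qquad\|\varphi\|_{L^2(\partial\Omega')}\le c.\tag{4.2}$$

Consequently,

$$\int_{\Omega'}|\nabla\varphi|^2\,\mathrm dx=\int_{\partial\Omega'}\varphi\,\partial_n\varphi\,\mathrm ds\le\frac c\tau.\tag{4.3}$$

*The interior.* The function $W=(w^2+\tau^2\varphi^2)^{1/2}$ is smooth on $\bar\Omega'$, and

$$\Delta W=\frac{w^2}W+\frac{\tau^2|\varphi\nabla w-w\nabla\varphi|^2}{W^3}\ge0.$$

On $M\cap\Omega'$ we have $|w|\le\tau\varphi$ and $W\le\sqrt2\,\tau\varphi$. Hence, on this set,

$$|\nabla w|^2\le2\Big|\nabla w-\frac w\varphi\nabla\varphi\Big|^2+2\tau^2|\nabla\varphi|^2\le6\tau\,\varphi\,\Delta W+2\tau^2|\nabla\varphi|^2.\tag{4.4}$$

Let $V$ be harmonic in $\Omega'$ with $V=W$ on $\partial\Omega'$. By (4.2), $|\nabla W|\le c\varphi$ and $\|W\|_{H^1(\partial\Omega')}\le c$. Green's formula and the last estimate in (4.1) give

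$$\int_{\Omega'}\varphi\,\Delta W\,\mathrm dx=\int_{\partial\Omega'}\varphi\,(\partial_nW-\partial_nV)\,\mathrm ds\le c.$$

Integrating (4.4) and using (4.3) finishes the proof. $\square$

### 4.2 Lower bounds

Let $\Omega=(0,1)^2$. By interior regularity, $x\mapsto\kappa_x$ is a smooth map from $\Omega$ to $Z$, and $\Delta\kappa_x=\kappa_x$. Thus $G$ is smooth and

$$\Delta\big(G(x,x)\big)\ge2\|\kappa_x\|_Z^2>0.$$

So Lemma 3.2 applies and settles $k=2$.

For odd degrees we use the interior estimate of [Schatz and Wahlbin, 1995, Theorem 1.2]. For discs $B\Subset B'\Subset\Omega$ and fine quasi-uniform meshes, the Galerkin approximation $w_h$ of $w$ satisfies

$$\|w-w_h\|_{W^{1,\infty}(B)}\le c\inf_{v_h\in\mathcal P^k}\|w-v_h\|_{W^{1,\infty}(B')}+c\|w-w_h\|_{B'}.$$

Let $B$ be the disc of radius $1/4$ around $x^0=(1/2,1/2)$. With interior regularity and (2.1), we obtain on $\mathcal T_n$

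$$\|\nabla(\mathcal S^\star-\mathcal S_h^\star)g\|_{L^\infty(B)}\le c\,\ell\,\|g\|_Z.\tag{4.5}$$

**Lemma 4.2.** For $k\in\{1,3,5\}$ and boundary observation, $\alpha_*(\mathcal T_n)\ge c\,\ell^3$ for large $n$.

*Proof.* Let $0<r<1/16$ and $\ell\le r/4$. Until $r$ is fixed at the end, all constants are independent of it. Put $\xi_j=(1/2,j\ell')$ and $J=\{j:|\xi_j-x^0|\le r\}$, so that $|J|\ge r/\ell$. We define

$$u=\sum_{j\in J}\psi_j,\qquad\psi_j=(-1)^{j+1}\big(\phi_{z_j}-\tfrac12\phi_{z_{j-1}}-\tfrac12\phi_{z_{j+1}}\big).$$

The nonzero nodal values of $u$ are taken at nodes $z_j$ with $|z_j-x^0|\le2r$. They satisfy $0<(-1)^{j+1}u(z_j)\le2$. Moreover, $u$ is odd under the point reflection at $x^0$. Hence $Hu$ is odd too, and $(Hu)(x^0)=0$.

With $m=3\mu\ell\ell'$, formula (3.2) gives

$$\int_\Omega\psi_j\,\mathrm dx=0,\qquad\int_\Omega\psi_j\,(x-\xi_j)\,\mathrm dx=\Big(-\frac{m\ell}4,\,0\Big).$$

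Each $\psi_j$ has $L^1$ norm at most $cm$ and is supported within distance $c\ell$ of $\xi_j$. Taylor expansion of $\mathcal S^\star g$ and (4.5) therefore yield

$$\int_\Omega\psi_j\,\mathcal S_h^\star g\,\mathrm dx=-\frac{m\ell}4\big((\partial_1\kappa_{\xi_j},g)_Z+O(\ell)\|g\|_Z\big).$$

Summing over $J$, we obtain, in $Z$,

$$\mathcal S_hu=-\Lambda\,(\zeta+O(\ell)),\qquad\Lambda=\frac{m\ell|J|}4\ge c\,r\ell^2,\qquad\zeta=\frac1{|J|}\sum_{j\in J}\partial_1\kappa_{\xi_j}.$$

Let $w=\mathcal S^\star\zeta$. A second application of (4.5) shows that

$$-Hu=\Lambda\,(w+\rho),\qquad\|\nabla\rho\|_{L^\infty(B)}\le c\,\ell.$$

The function $\zeta$ is odd under $x_1\mapsto1-x_1$, so $w$ vanishes on the midline. In particular $\rho(x^0)=0$. Thus $|\rho|\le c\,r\ell$ within distance $2r$ of $x^0$. In the same region,

$$\partial_1w(x)=(\partial_1\kappa_x,\zeta)_Z=d+O(r),\qquad d=\|\partial_1\kappa_{x^0}\|_Z^2.$$

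We have $d>0$, because $e^{x_1}$ lies in the range of $\mathcal S^\star$.

The node $z_j$ has signed distance $(-1)^{j+1}\ell/8$ from the midline. Wherever $u(z_j)\ne0$, it follows that

$$-(Hu)(z_j)=(-1)^{j+1}\frac{\Lambda\ell}8\,\big(d+O(r)\big).$$

We now fix $r$ so small that the last bracket is at least $d/2$. Then $u$ is $c\ell^3$-reversing. $\square$

### 4.3 The threshold for the control problem

Combining Theorem 2.5 with Lemmas 2.1, 2.6, 3.2, 4.1 and 4.2, we arrive at the counterpart of Theorem 3.4.

**Theorem 4.3.** For boundary observation on a convex polygon, every triangulation with shape constant at most $\gamma$ satisfies

$$\alpha_*\le ch^3\quad(k=1,3,5),\qquad\alpha_*\le ch\quad(k=2),\qquad\big|\alpha_*-\nu_k\|\mathcal S\|^2\big|\le ch\quad(\text{all other }k).$$

In the last case $\nu_k>0$. On the meshes $\mathcal T_n$ of the unit square, for large $n$, the first two inequalities also hold in the opposite direction with a smaller constant.

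## 5 Conclusion and outlook

For both observations, the degrees $1$, $2$, $3$ and $5$ are the only ones for which (1.2) is uniquely solvable for every fixed $\alpha>0$ and all data once the mesh is fine enough. Among them, quadratic elements need the strongest condition in the worst case, namely $\alpha\gtrsim h$ instead of $\alpha\gtrsim h^3$. The upper bounds hold on locally refined shape-regular meshes.

The constant $L=\|\mathcal S\|^2/\alpha$, which enters the reliability and efficiency bounds of Schneider and Wachsmuth [2015], also decides uniqueness on fine meshes. Uniqueness holds for all data if $\nu_kL<1$, and it fails for some data if $\nu_kL>1$.

Their experiments use $\alpha=0.05$ and $k\le2$, so the discrete solutions are unique on fine meshes. With distributed observation, the same $\alpha$ and bounds, but $k=4$, we have $\alpha<1/15$. Then every sufficiently fine mesh admits a desired state with several solutions. Their error estimates remain valid for each of these solutions, since they require only the discrete state and adjoint equations.

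The threshold also concerns solvers. For $\alpha>\alpha_*$, all matrices $\alpha I+\operatorname{diag}(\theta)H$ with $\theta_z\in[0,1]$ are invertible, because a nonzero element of the kernel would be $\alpha$-reversing. These include all matrices of the semismooth Newton method for (1.2).

For $k\in\{1,2,3,5\}$, our lower bounds describe the worst case over meshes. We have not determined how much smaller the threshold can be on meshes with additional symmetry. The three-dimensional case, where quadratic elements already have negative weights, is a natural next step.
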